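# When Simple Exploration is Minimax Optimal: Matching Bounds in the Stationary Distribution and the Laplacian Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Brunskill (2018) showed that random exploration followed by exploitation learns a discounted MDP in polynomial time if the smallest stationary probability and the Laplacian eigenvalue of the random walk are both at least inverse polynomial. We determine how far this can be improved. For learning a policy that is near-optimal at the start state, we prove a lower bound in these two parameters that holds for every exploration strategy. Uniformly random actions attain it up to logarithmic factors, in all parameters at once, whenever the assumed bound on the eigenvalue is at most $(1-\gamma)/2$. The rate passes through five regimes and stays finite as the eigenvalue tends to zero, so the eigenvalue assumption can be dropped. For MDPs with locally symmetric actions, the rate is $\widetilde\Theta\big(\delta^{-1}(SAH^3/\epsilon^2+S^2AH^2/\epsilon)\big)$, where $H=1/(1-\gamma)$.

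## 1 Introduction

An agent in an unknown environment must decide how to gather experience. The simplest choice is to act at random for a fixed time and then commit to a policy. In a combination lock this takes exponentially long. Liu and Brunskill (2018) identified two properties of the random walk that together exclude such failures: its smallest stationary probability $\phi_{\min}$ and the smallest non-zero eigenvalue $\lambda$ of its Laplacian. They bound the time to try every state-action pair by $\widetilde O\big(\frac A\lambda\sum_s1/\phi(s)\big)$ and deduce a polynomial guarantee for Q-learning.

This leaves three questions. What is the right polynomial? Are both properties needed? Once they hold, how much could strategic exploration still save?

Our main contribution answers these questions for an agent that follows one trajectory, without resets, and must output a policy that is near-optimal at its start state. We construct MDPs with prescribed bounds on $\phi_{\min}$ and $\lambda$ on which every learner needs a certain number of steps. We then show that a random walk never needs more, up to logarithmic factors. In the worst case over this class, strategic exploration therefore saves at most logarithmic factors.

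The resulting rate is bounded as $\lambda\to0$. The reason is that, when $\phi_{\min}$ is not small, a state that the walk takes very long to reach cannot be reached quickly by any policy. Dropping $\lambda$ has two unavoidable costs: a term with an extra factor of $S$, and a factor $1/\delta$ for failure probability $\delta$.

Liu and Brunskill obtain a policy that is near-optimal at all states. For that stronger requirement the eigenvalue cannot be dropped. Appendix C gives its minimax rate, which random exploration also attains.

## 2 Related Works

Liu and Brunskill rely on the covering-time analysis of Even-Dar and Mansour (2003), which has since been sharpened. Let $\mu_{\min}$ be the smallest stationary state-action probability, which is $\phi_{\min}/A$ for the random walk. For $\epsilon\le1$, Li et al. (2022) need $\widetilde O(H^3/(\mu_{\min}\epsilon^2)+Ht_{\rm mix}/\mu_{\min})$ steps with variance-reduced Q-learning. Peng (2026a,b) reduces the transient term to a maximal hitting time for TD learning and Q-learning, with lower bounds for policy evaluation and for the Q-learning iteration. These guarantees are uniform over states and diverge as the chain becomes disconnected. Our upper bound stays finite, and our lower bound lets the learner choose its actions.

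Adaptive exploration along one trajectory is studied by Al Marjani et al. (2021), asymptotically and per instance, and by Wang (2026), for average reward in terms of the diameter. Without structural assumptions, passive data collection can be exponentially worse than active collection (Xiao et al., 2022). We know of no earlier matching comparison of the two in terms of $\phi_{\min}$ and $\lambda$.

The start-state criterion goes back to Fiechter (1994). Dai and Walter (2021) use excursions to estimate the value of one state in an uncontrolled chain, with a bound that depends on the maximal hitting time of that state. Bensimon et al. (2026) estimate a Markov chain without mixing assumptions, under a Rényi loss.

Several ingredients are borrowed. Planning on a set of known states is due to Kearns and Singh (2002). Bounding a controlled step through Kac's formula, as in Lemma 8, also appears in Peng (2026b). Our two-state core is the standard one (Jaksch et al., 2010; see also Azar et al., 2013), and Lattimore and Hutter (2012) use a delaying state in a lower bound. Our star core uses a missing-mass argument, like that of Rajaraman et al. (2020).

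## 3 Preliminaries

An MDP has $S$ states, $A$ actions, transition probabilities $P(y|x,a)$, deterministic rewards in $[0,1]$ and discount $\gamma$. Put $H=1/(1-\gamma)$. Policies are stationary and may be randomized. A policy $\pi$ is *$\epsilon$-optimal at $v$* if $V^*(v)-V^\pi(v)\le\epsilon$.

The random walk has transition matrix $P(x,y)=\frac1A\sum_aP(y|x,a)$, which we assume irreducible. Let $\phi$ be its stationary distribution and $\Phi=\mathrm{diag}(\phi)$. Let $\lambda$ be the smallest non-zero eigenvalue of the Laplacian of Chung (2005),
$$I-\tfrac12\big(\Phi^{1/2}P\Phi^{-1/2}+\Phi^{-1/2}P^{\top}\Phi^{1/2}\big).$$
We write $\mathcal M(\phi_0,\lambda_0)$ for the class of MDPs with $\min_s\phi(s)\ge\phi_0$ and $\lambda\ge\lambda_0$. We allow $\lambda_0=0$, with $1/0=\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

A *learner with budget $T$* takes $T$ actions along one trajectory from $s_0$, by any randomized, history-dependent rule. It observes states and rewards, and then outputs a policy. Transitions and rewards are initially unknown.

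**Definition 1.** The *exploration length* $T_{\rm any}$ of a class is the least budget with which some learner, for every MDP in the class and every $s_0$, outputs a policy that is $\epsilon$-optimal at $s_0$ with probability at least $1-\delta$. The length $T_{\rm RW}$ is defined in the same way for learners whose actions are independent and uniform.

We use the following planner as a black box.

**Theorem 2** (Theorem 1 of Li et al., 2024). *There are a universal constant $c$ and a randomized algorithm with the following property. Let $0<\epsilon\le H$ and $0<\delta<1$. Given the rewards and at least $cH^3\epsilon^{-2}\ln\frac{SAH}{\epsilon\delta}$ independent successors of each state-action pair, with probability at least $1-\delta$ it returns a policy that is $\epsilon$-optimal at every state.*

## 4 Exploration Length Bound

The rate is expressed through
$$N=\frac{AH^3}{\epsilon^2},\qquad B=\frac{AH^2}{\epsilon},\qquad \iota=\ln\frac{AH}{\epsilon\delta\phi_0}.$$
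Roughly, $N$ visits to a state suffice to compare its actions. About $B$ visits reveal a transition of probability $\epsilon/H^2$, the smallest that can change a value by $\epsilon$. Note that $B\le N$.

**Theorem 3.** *Let $S\ge4$, $A\ge2$, $H\ge2$, $0<\epsilon\le2^{-10}H$, $0<\delta\le2^{-12}$, $0<\phi_0\le1/S$ and $0\le\lambda_0\le1/(2H)$. Put*
$$\Gamma=N+\min\left\{\frac1{\lambda_0},\ \ \frac N\delta+SB+\sqrt{\frac B{\lambda_0\delta}},\ \ \frac{N+SB}{\delta}\right\}.$$
*Then the class $\mathcal M(\phi_0,\lambda_0)$ satisfies*
$$\frac{\Gamma}{\phi_0}\ \lesssim\ T_{\rm any}\ \le\ T_{\rm RW}\ \lesssim\ \iota^3\,\frac{\Gamma}{\phi_0}.$$
*The upper bound holds for every $\lambda_0\ge0$, with a learner that knows neither $\phi_0$ nor $\lambda_0$.*

The upper bound does not require reversibility, while the hard instances are reversible. We discuss the two parameters in turn.

**Eigenvalue $\lambda$:** Suppose $SB\ge N$ and put $F=N/\delta+SB$. Up to constants, $\Gamma$ has five regimes.

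| Range of $1/\lambda_0$ | $\Gamma$ |
|---|---|
| up to $N$ | $N$ |
| from $N$ to $F$ | $1/\lambda_0$ |
| from $F$ to $\delta F^2/B$ | $F$ |
| from $\delta F^2/B$ to $S^2B/\delta$ | $\sqrt{B/(\lambda_0\delta)}$ |
| beyond $S^2B/\delta$ | $SB/\delta$ |

The first two rows have the form of the known mixing-time bounds. In the last three, learning can finish long before the walk covers the MDP.

**Stationary distribution:** Setting $\lambda_0=0$ shows that the stationary distribution alone gives a polynomial guarantee.

**Corollary 4.** *In the range of Theorem 3, both exploration lengths of $\mathcal M(\phi_0,0)$ are, up to a factor $O(\iota^3)$,*
$$\frac{A}{\phi_0\,\delta}\left(\frac{H^3}{\epsilon^2}+\frac{SH^2}{\epsilon}\right).$$

Liu and Brunskill give a structural condition that controls $\phi$.

**Definition 5.** An MDP has *locally symmetric actions* if, for all states $x,y$, some bijection $f$ from $\{a:P(y|x,a)>0\}$ to $\{a:P(x|y,a)>0\}$ satisfies $P(y|x,a)=P(x|y,f(a))$.

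This condition makes the matrix $P$ symmetric, so $\phi$ is uniform. It gives no lower bound on $\lambda$, so it does not by itself yield a polynomial covering time. Nevertheless it suffices for learning.

**Theorem 6.** *For $S,A,H,\epsilon,\delta$ as in Theorem 3, both exploration lengths of the class of irreducible MDPs with locally symmetric actions are, up to a factor $O(\ln^3\frac{SAH}{\epsilon\delta})$,*
$$\frac1\delta\left(\frac{SAH^3}{\epsilon^2}+\frac{S^2AH^2}{\epsilon}\right).$$

For fixed $\delta$ and $\epsilon\le H/S$, one random trajectory thus matches the sample size of Theorem 2 up to logarithms, however slowly it mixes. For $\epsilon$ much larger than $H/S$, no single-trajectory learner does.

## 5 Theoretical Bounds and Links to Example Domains

**Two Rooms:** Join two equal grid worlds by one door that lets the agent through with probability $q$ in either direction. The indicator of one room shows that $\lambda\le4q/(SA)$. Bounds based on covering, mixing or hitting times therefore diverge as $q\to0$. The actions are locally symmetric, so Theorem 6 gives one budget that works for every $q$.

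**Two-State Core:** In our first hard family, the learner must spend about $N$ steps in two states to identify the best action. Each step may send it to a waiting room that it cannot leave quickly. Even if this happens with total probability only of order $\delta$, the budget must cover the wait. This produces the factor $1/\delta$.

**Star Core:** In our second family, the start state leads to $k$ leaves with total probability about $\epsilon/H^2$. Each leaf hides a rewarding action, so a constant fraction of them must be visited. With a waiting room this can take $kB/(\phi_0\delta)$ steps. The eigenvalue, however, limits the wait to about $1/(k\lambda_0\phi_0)$. Balancing the two over $k$ gives the square root in Theorem 3.

**Chain MDP:** In the combination lock, $\phi_{\min}$ is exponentially small, yet strategic exploration is fast. The optimality in Theorem 3 concerns the worst case over a class and does not hold for each MDP separately.

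## 6 Conclusion

We have found, up to logarithms, the best guarantee that the stationary distribution and the Laplacian eigenvalue can give, and shown that random exploration attains it. Our lower bound does not cover $\lambda_0>(1-\gamma)/2$, where we prove only the upper bound $\widetilde O(N/\phi_0)$. Our learner is model-based, and we do not claim the same rate for plain Q-learning.

## Appendix A. Preliminaries

Let $\tau_U=\min\{t\ge0:s_t\in U\}$. We write $\mathbb E_x$ for the random walk started at $x$, and $\mathbb E^\pi_x$ for the policy $\pi$. The commute time is $\kappa(x,y)=\mathbb E_x\tau_y+\mathbb E_y\tau_x$.

Every finite irreducible chain satisfies the following identities (Aldous and Fill, 2002, Chapter 2). The first is Kac's formula for the mean return time.
$$1+\sum_yP(x,y)\,\mathbb E_y\tau_x=\frac1{\phi(x)},\tag{1}$$
$$\Pr{}_x(\text{reach }y\text{ before returning to }x)=\frac1{\phi(x)\kappa(x,y)}\qquad(y\ne x).\tag{2}$$
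The Rayleigh quotient of the Laplacian gives
$$\lambda=\min_{f\text{ non-constant}}\frac{\mathcal E(f)}{\mathrm{Var}_\phi f},\qquad \mathcal E(f)=\langle f,(I-P)f\rangle_\phi=\tfrac12\sum_{x,y}\phi(x)P(x,y)(f(x)-f(y))^2.\tag{3}$$
For a binomial variable $X$, we use the Chernoff bounds
$$\Pr(X\le u/2)\le e^{-u/8}\ \text{ if }\mathbb EX\ge u,\qquad \Pr(X\ge2u)\le e^{-u/3}\ \text{ if }\mathbb EX\le u.\tag{4}$$
The next estimate is standard. We include a proof because the chain need not be reversible.

**Lemma 7.** *In $\mathcal M(\phi_0,\lambda_0)$, every state $x$ and non-empty set $U$ satisfy $\mathbb E_x\tau_U\le\iota/(\lambda_0\phi_0|U|)$.*

*Proof.* If $f$ vanishes on $U$, Cauchy–Schwarz gives $\mathrm{Var}_\phi f\ge\phi(U)\|f\|_\phi^2$. Run the walk in continuous time at rate one, which preserves mean hitting times. The function $u_t(x)=\Pr_x(\tau_U>t)$ vanishes on $U$ and solves $\partial_tu_t=-(I-P)u_t$ off $U$. Hence
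$$\tfrac{d}{dt}\|u_t\|_\phi^2=-2\mathcal E(u_t)\le-2\lambda\phi(U)\|u_t\|_\phi^2.$$
It follows that $u_t(x)\le\min\{1,\phi_0^{-1/2}e^{-\lambda\phi(U)t}\}$. Integrate over $t$ and use $1+\frac12\ln(1/\phi_0)\le\iota$. ∎

## Appendix B. Proofs in Section 4

### B.1 Upper Bound for the Random Walk

Fix $M\in\mathcal M(\phi_0,\lambda_0)$. We first show that no policy can quickly reach a state at large commute time.

**Lemma 8.** *For every policy $\pi$ and all states $v\ne s$,*
$$\mathbb E^\pi_v\gamma^{\tau_s}\le\frac{2AH}{\phi_0\,\kappa(v,s)}.$$

*Proof.* Put $g(x)=\mathbb E_x\tau_v$, $h(x)=\mathbb E_x\tau_s$ and $\Psi(x)=g(x)+h(v)-h(x)$. The triangle inequality for hitting times gives $\Psi\ge0$. Also $\Psi(v)=0$ and $\Psi(s)=\kappa(v,s)$.

The same inequality bounds both $g(y)-g(x)$ and $h(y)-h(x)$ by $\mathbb E_y\tau_x$. By (1),
$$\sum_yP(x,y)(g(y)-g(x))^+\le\frac1{\phi(x)}-1,$$
and likewise for $h$. For $x\ne s$ we have $\sum_yP(x,y)(h(x)-h(y))=1$, so
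$$\sum_yP(x,y)(h(x)-h(y))^+=1+\sum_yP(x,y)(h(y)-h(x))^+\le\frac1{\phi(x)}.$$
Since $P(y|x,a)\le AP(x,y)$, every action at $x\ne s$ satisfies
$$\sum_yP(y|x,a)(\Psi(y)-\Psi(x))\le A\sum_yP(x,y)(\Psi(y)-\Psi(x))^+\le\frac{2A}{\phi_0}.$$
Under $\pi$, the non-negative process $Z_t=\gamma^{t\wedge\tau_s}\Psi(s_{t\wedge\tau_s})$ therefore has $Z_0=0$ and $\mathbb E^\pi_v[Z_{t+1}-Z_t]\le2A\gamma^{t+1}/\phi_0$. Thus
$$\kappa(v,s)\,\mathbb E_v^\pi[\gamma^{\tau_s};\tau_s\le t]\le\mathbb E^\pi_vZ_t\le2AH/\phi_0.$$
Let $t\to\infty$. ∎

For a set $K$ of states, let $M_K$ be $M$ with all states outside $K$ made absorbing with reward zero. Its values satisfy $V_K^\pi\le V^\pi$. Call a set $G\ni v$ *sufficient for $v$* if $V^\pi(v)-V_K^\pi(v)\le\epsilon/2$ for all $\pi$ and all $K\supseteq G$.

**Lemma 9.** *Every state $v$ has a sufficient set $G$ with $\max_{s\in G}\kappa(v,s)\le4\iota|G|B/\phi_0$.*

*Proof.* List the states as $v=x_1,x_2,\dots,x_S$ in order of increasing commute time from $v$. Let $k$ be the largest index with $\kappa(v,x_k)\le4\iota kB/\phi_0$. The index $1$ qualifies, so $k$ exists. Put $G=\{x_1,\dots,x_k\}$. For $K\supseteq G$, Lemma 8 gives
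$$V^\pi(v)-V_K^\pi(v)\le H\sum_{j>k}\mathbb E^\pi_v\gamma^{\tau_{x_j}}\le\sum_{j>k}\frac{2AH^2}{4\iota jB}=\frac{\epsilon}{2\iota}\sum_{j>k}\frac1j\le\frac\epsilon2.\qquad∎$$

**The learner.** Let $\Lambda=\lceil6\ln(12S^2A/\delta)\rceil$. Let $n_0$ be the larger of $\Lambda$ and the integer sample size of Theorem 2 for accuracy $\epsilon/2$ and failure probability $\delta/(4S^2)$. Then $\Lambda\lesssim\iota$ and $An_0\lesssim\iota N$.

Fix a state $v$. An *excursion* starts at a visit to $v$ and is completed at the next visit to $v$. A state is *frequent* once it has occurred in $\Lambda$ completed excursions. For $1\le j\le S$, let $\sigma_j$ be the first time at which at least $j$ states are frequent, and let $K_j$ be the set of frequent states at that time.

The index $j$ is *ready* once every action at every state of $K_j$ has been tried $n_0$ times from time $\sigma_j$ onward. The planner is then run once on $M_{K_j}$, using the first $n_0$ such samples of each pair. The absorbing rows are known and can be simulated.

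Let $\hat\pi_{t,v}$ be the planner's output for the largest index that is ready at time $t$, or an arbitrary policy if there is none. With budget $T$, the learner outputs $\hat\pi_{T,s_0}$.

**Proposition 10.** *For each $v$, fix a sufficient set $G_v$, and put*
$$d_v=\max_{s\in G_v}\kappa(v,s),\qquad \ell_v=14(\Lambda d_v+An_0/\phi_0).$$
*With probability at least $1-\delta/2$, the following holds for all $v$ and $t$. If $v$ occurs at least $\phi(v)\ell_v$ times among $s_0,\dots,s_t$, then $\hat\pi_{t,v}$ is $\epsilon/2$-optimal at all states of $M_K$ for some $K\supseteq G_v$. In particular, it is $\epsilon$-optimal at $v$ in $M$.*

*Proof.* Each $\sigma_j$ is an almost surely finite stopping time. After it, we may generate the walk by reading successors from independent lists, one for each pair. Every pair is tried infinitely often. So, given the past at $\sigma_j$, the planner receives independent samples from $M_{K_j}$. There are at most $S^2$ runs $(v,j)$, and all succeed with probability at least $1-\delta/4$.

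Fix $v$, and let $q_s$ be the probability that an excursion contains $s$. Then $q_v=1$, and $q_s=1/(\phi(v)\kappa(v,s))$ for $s\ne v$ by (2). Put
$$m_1=\lceil2\Lambda\max\{1,\phi(v)d_v\}\rceil,\qquad m_2=4m_1+\lceil8An_0\phi(v)/\phi_0\rceil.$$
The first phase consists of the first $m_1$ excursions, and the second phase of the next $m_2$. We apply (4) to obtain four statements.

1. If $s\in G_v$, then $m_1q_s\ge2\Lambda$. So $s$ is frequent after the first phase, except with probability $e^{-\Lambda/4}$.

2. If $m_1q_s\le\Lambda/2$, then $s$ is not frequent after the first phase, except with probability $e^{-\Lambda/6}$.

3. If $m_1q_s>\Lambda/2$, then $s$ is visited at least $2An_0$ times in the second phase, except with probability $2e^{-\Lambda/6}$.

   This is immediate for $s=v$. Otherwise put $\mu=m_2q_s>2\Lambda$. The number $X$ of second-phase excursions containing $s$ is binomial with mean $\mu$. Among the first $2An_0$ visits to $s$ after the first phase, let $Y$ count those followed by a visit to $v$ before the next visit to $s$. By (2), $Y$ is binomial with mean $2An_0q_s\phi(v)/\phi(s)\le\mu/4$. Hence $X>\mu/2>Y$, except with probability $e^{-\mu/8}+e^{-\mu/12}$. If the second phase had fewer than $2An_0$ visits to $s$, then $Y$ would count the last visit to $s$ in each of the $X$ excursions, giving $Y\ge X$.

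4. In the first $2An_0$ visits to $s$ after the first phase, every action is taken at least $n_0$ times, except with probability $Ae^{-n_0/4}$.

Summed over $v$ and $s$, the exceptional probabilities are at most $S^2(A+4)e^{-\Lambda/6}\le\delta/4$.

Outside these events, let $j$ be the number of frequent states after the first phase. Those states form $K_j$, which contains $G_v$, and $j$ is ready by the end of the second phase. Every larger index has a set containing $K_j$. The second phase ends at visit number
$$m_1+m_2+1\le10\Lambda\phi(v)d_v+10\Lambda+2+8An_0\phi(v)/\phi_0\le\phi(v)\ell_v,$$
where we used $10\Lambda+2\le6An_0$ and $\phi(v)\ge\phi_0$.

Finally, if $\hat\pi$ is $\epsilon/2$-optimal in $M_K$ with $K\supseteq G_v$, and $\pi^*$ is optimal in $M$, then
$$V^{\hat\pi}(v)\ge V_K^{\hat\pi}(v)\ge V_K^{\pi^*}(v)-\epsilon/2\ge V^*(v)-\epsilon.\qquad∎$$

### B.2 Lower Bounds for Every Learner

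Throughout this subsection, the parameters are in the range of Theorem 3 and $\theta=S\phi_0\le1$.

Both hard families consist of a *core*, containing the start state $x$, and a *room* of $m\ge S/2$ states. Certain state-action pairs of the core are *probes*. A probe moves to a uniformly random room state with probability $\rho$, and no other core pair leads to the room. In the room all rewards are zero. There, every action returns to the core with probability $r$, and otherwise moves to a uniformly random room state.

Each family is indexed by a uniformly random secret $\omega$ that affects only rewards and moves within the core. We can therefore draw the following *delays* in advance, independently of everything else:

- Bernoulli$(\rho)$ variables $\xi_i$, indicating whether the $i$th probe enters the room.
- Geometric$(r)$ variables $W_j\ge1$, giving the length of the $j$th stay in the room.

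For each secret we will specify a set of *bad* policies, none of which is $\epsilon$-optimal at $x$. The family is *$n$-hard* if, for every fixed value of the delays, any learner that never makes more than $n$ probes outputs a bad policy with probability at least $1/4$.

**Lemma 11.** *Suppose a family is $n$-hard and $n\rho\ge128\delta$. Then every learner with budget $T\le\max\{1,n\rho\}/(8r)$ outputs a bad policy with probability at least $2\delta$. If $r=0$, this holds for every $T$.*

*Proof.* Put $u=n\rho$ and $J=\xi_1+\dots+\xi_n$. The Paley–Zygmund inequality gives
$$\Pr(J>u/2)\ge\frac{u^2}{4(u^2+u)}\ge\frac{\min\{1,u\}}8.$$
Each $W_j$ is at least $1/(2r)$ with probability at least $1/2$. So, given $J$, with probability at least $1/2$ at least half of $W_1,\dots,W_J$ are this large. Hence, with probability at least $\min\{1,u\}/16$,
$$W_1+\dots+W_J\ge\frac{\max\{1,u/2\}}{4r}\ge T.$$
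This also holds for $r=0$, when all $W_j$ are infinite. For such delays, the budget ends before an $(n+1)$th probe, whatever the learner does. A bad output therefore has probability at least $\min\{1,u\}/64\ge2\delta$. ∎

Under the conditions of the lemma, the learner fails with probability greater than $\delta$ for at least one secret.

**Proposition 12** (two-state core). *For $\mathcal M(\phi_0,\lambda_0)$,*
$$\phi_0T_{\rm any}\gtrsim N+\min\{1/\lambda_0,\ N/\delta\}.$$

*Proof.* The core is $\{x,y\}$ and $m=S-2$. Put
$$p=\frac1{4H},\quad\Delta=\frac{128\epsilon}H\le\frac18,\quad n=\Big\lfloor\frac{AH}{4\Delta^2}\Big\rfloor,\quad\rho=\max\Big\{\lambda_0,\frac{128\delta}n\Big\},\quad r=\frac{2\theta\rho}m.$$
Then $n\asymp N$ and $n\ge H$, so $\rho\le1/(2H)$. Also $r\le4\phi_0\rho$.

The reward is $1$ at $y$ and $0$ elsewhere. Every core pair is a probe. Given that it stays in the core, action $a$ moves to the other core state with probability $p_a$, and otherwise stays put. The secret $\omega$ is an action, with $p_\omega=(1+\Delta)p$ and $p_a=p$ for $a\ne\omega$. Returns from the room land uniformly in the core.

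*Membership.* The walk is reversible, with weight $\theta$ on each core state and $1$ on each room state. So $\min\phi\ge\theta/S=\phi_0$. Let $\bar p$ be the average of the $p_a$. The eigenvalues of $P$ are:

- $1$ and $1-\rho-r$, on functions constant on the core and on the room;
- $(1-\rho)(1-2\bar p)$, on $\mathbf 1_x-\mathbf 1_y$;
- $0$, on functions supported on the room with sum zero.

Hence $\lambda\ge\rho\ge\lambda_0$.

*Bad policies.* Call $\pi$ bad if $\pi(\omega|x)\le1/2$. Put $\beta=V^*(y)-V^*(x)$. If $a$ is optimal at $x$, then
$$\beta\ge Q^*(y,a)-Q^*(x,a)=1+\gamma(1-\rho)(1-2p_a)\beta.$$
Thus $\beta\ge(1/H+\rho+2p_a)^{-1}\ge2H/5$. Every $a\ne\omega$ then satisfies
$$V^*(x)-Q^*(x,a)\ge\gamma(1-\rho)\Delta p\beta\ge3\Delta/80.$$
Starting at $x$, any policy has an expected discounted number of visits to $x$ of at least $(1/H+\rho+p_\omega)^{-1}\ge H/2$. For a bad policy, therefore,
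$$V^*(x)-V^\pi(x)=\mathbb E_x^\pi\sum_t\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big)\ge\frac H2\cdot\frac12\cdot\frac{3\Delta}{80}>\epsilon.$$

*Hardness.* Fix the delays and a learner making at most $n$ probes. Let $\mathbb P_\omega$ be the law of its run, and let $\mathbb P_0$ be the law when all $p_a$ equal $p$. Let $n_a$ count the probes that use action $a$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le\mathbb E_0[n_\omega]\frac{(p\Delta)^2}{p_\omega(1-p_\omega)}\le\mathbb E_0[n_\omega]\frac{\Delta^2}{3H}.$$
The events $\{\hat\pi(a|x)>1/2\}$ are disjoint. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_\omega\mathbb P_\omega\big(\hat\pi(\omega|x)>\tfrac12\big)\le\frac1A+\sqrt{\frac{n\Delta^2}{6AH}}\le\frac12+\frac1{\sqrt{24}}<\frac34.$$
So the family is $n$-hard. Lemma 11 gives $T_{\rm any}\ge\max\{1/\rho,n\}/(32\phi_0)$, which proves the claim. ∎

**Proposition 13** (star core). *Let $k$ be an integer with $1\le k\le S/4$ and $kB\le1/\lambda_0$. For $\mathcal M(\phi_0,\lambda_0)$,*
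$$\phi_0T_{\rm any}\gtrsim kB+\min\{1/(k\lambda_0),\ kB/\delta\}.$$

*Proof.* The core consists of $x$ and leaves $y_1,\dots,y_k$, and $m=S-k-1$. Put
$$p=\frac{32\epsilon}{H^2}\le\frac1{32H},\quad n=\Big\lfloor\frac k{16p}\Big\rfloor\ge\frac k{32p},\quad\rho=\max\Big\{3Ak\lambda_0,\frac{128\delta}n\Big\},\quad r=\frac{\theta\rho}{Am}.$$
Then $An\asymp kB$ and $r\le2\phi_0\rho/A$. Also $\rho\le p$, because $3Ak\lambda_0\le3\epsilon/H^2$ and $128\delta/n\le2^{12}\delta p$.

The only probe is action $1$ at $x$. It enters the room with probability $\rho$, moves to each leaf with probability $p/k$, and otherwise stays at $x$. At a leaf, action $1$ moves to $x$ with probability $p/k$ and otherwise stays. All other core actions stay put. Returns from the room land at $x$.

The secret is $\omega\in\{1,2\}^k$. The pair $(y_i,\omega_i)$ has reward $1$, and all other rewards are zero.

*Membership.* The walk is again reversible, with weight $\theta$ on each core state and $1$ on each room state, so $\min\phi\ge\phi_0$. Let $w$ and $w'$ be the stationary probabilities of a core state and a room state. Shift a function $f$ so that it sums to zero over the room states $z$. Then $\frac1m\sum_z(f(z)-f(x))^2\ge f(x)^2$, so
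$$\mathcal E(f)\ge\frac{wp}{Ak}\sum_i(f(y_i)-f(x))^2+\frac{w\rho}Af(x)^2+(1-r)w'\sum_zf(z)^2.$$
On the other hand,
$$\mathrm{Var}_\phi f\le\|f\|_\phi^2\le2w\sum_i(f(y_i)-f(x))^2+3kw\,f(x)^2+w'\sum_zf(z)^2.$$
Comparing term by term in (3) gives $\lambda\ge\rho/(3Ak)\ge\lambda_0$.

*Bad policies.* Call $\pi$ bad if $\bar\pi:=\frac1k\sum_i\pi(\omega_i|y_i)\le3/4$. Under any policy, $\Pr(s_t=y_i)\le tp/k$. So a bad policy has
$$V^\pi(x)\le\sum_t\gamma^t\,tp\,\bar\pi\le\tfrac34\gamma pH^2.$$
Consider instead the policy that probes at $x$ and plays $\omega_i$ at $y_i$. It is at a leaf at time $t$ with probability at least $tp(1-2p)^{t-1}$. Hence
$$V^*(x)\ge\frac{\gamma p}{(1-\gamma(1-2p))^2}\ge\frac{\gamma pH^2}{(1+2pH)^2}\ge\tfrac78\gamma pH^2.$$
A bad policy loses at least $\gamma pH^2/8\ge2\epsilon$.

*Hardness.* Fix the delays and a learner making at most $n$ probes. A probe that stays in the core reaches $y_i$ with probability at most $2p/k$. So $y_i$ is visited with probability at most $2np/k\le1/8$. If it is not visited, $\omega_i$ is still uniform given the learner's observations and output. Thus
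$$\mathbb E\hat\pi(\omega_i|y_i)\le\tfrac12+\tfrac1{16}=\tfrac9{16}.$$
By Markov's inequality, the output has $\bar\pi>3/4$ with probability at most $3/4$.

So the family is $n$-hard. Lemma 11 gives $T_{\rm any}\ge A\max\{1/\rho,n\}/(16\phi_0)$, which proves the claim. ∎

### B.3 Matching the Bounds

**Theorem 3 (Restated).** *In the stated range, $\Gamma/\phi_0\lesssim T_{\rm any}\le T_{\rm RW}\lesssim\iota^3\Gamma/\phi_0$.*

*Proof. Upper bound.* Take the sets $G_v$ from Lemma 9. Lemmas 7 and 9 give
$$\phi_0\ell_v\lesssim\iota^2\big(N+\min\{|G_v|B,\ 1/\lambda_0\}\big).\tag{5}$$
Now let $v=s_0$ and $k=|G_v|$. By Proposition 10, it suffices to make $\lceil\phi(v)\ell_v\rceil$ visits to $v$ with probability at least $1-\delta/2$. We bound the time this takes in two ways.

Starting from $v$, the expected time is at most $\ell_v$ by (1). By Markov's inequality, any $T\ge2\ell_v/\delta$ suffices.

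Starting from an arbitrary state, the walk first reaches $G_v$ and then $v$. By Lemma 7, the expected time to make all the visits is at most
$$E=\frac{\iota}{k\lambda_0\phi_0}+d_v+\ell_v.$$
Each block of $\lceil2E\rceil$ steps therefore contains the required visits with conditional probability at least $1/2$. So $\lceil\log_2(2/\delta)\rceil$ blocks suffice.

Together, these bounds show that it suffices for $\phi_0T$ to exceed a constant times
$$\iota^3\min\left\{\frac{N+kB}\delta,\ \ N+\min\Big\{kB,\frac1{\lambda_0}\Big\}+\frac1{k\lambda_0}\right\}.$$
This minimum is at most $N+2/\lambda_0$, and at most $(N+SB)/\delta$. Moreover, one of $kB/\delta$ and $1/(k\lambda_0)$ is at most their geometric mean $\sqrt{B/(\lambda_0\delta)}$. So the minimum is also at most $N/\delta+SB+\sqrt{B/(\lambda_0\delta)}$. It is therefore at most $2\Gamma$, for every $k$.

*Lower bound.* If $1/\lambda_0\le N/\delta$, Proposition 12 gives $\phi_0T_{\rm any}\gtrsim N+1/\lambda_0\ge\Gamma$.

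Otherwise $\delta/(\lambda_0B)>1$, and we use
$$\Gamma\le\Big(N+\frac N\delta\Big)+\min\Big\{SB,\frac1{\lambda_0}\Big\}+\min\Big\{\frac{SB}\delta,\sqrt{\frac B{\lambda_0\delta}}\Big\}.$$
Proposition 12 gives the first summand. The integers
$$k_1=\Big\lfloor\min\Big\{\frac S4,\frac1{\lambda_0B}\Big\}\Big\rfloor,\qquad k_2=\Big\lfloor\min\Big\{\frac S4,\sqrt{\frac\delta{\lambda_0B}}\Big\}\Big\rfloor$$
satisfy $1\le k_2\le k_1$, so both are admissible in Proposition 13. With $k_1$, the term $k_1B$ gives the second summand. With $k_2$, we have $k_2B/\delta\le1/(k_2\lambda_0)$, and the term $k_2B/\delta$ gives the third. ∎

**Theorem 6 (Restated).** *For locally symmetric actions, with $\phi_0=1/S$ in $\iota$,*
$$S(N+SB)/\delta\ \lesssim\ T_{\rm any}\ \le\ T_{\rm RW}\ \lesssim\ \iota^3S(N+SB)/\delta.$$

*Proof.* The class lies in $\mathcal M(1/S,0)$, which gives the upper bound. For the lower bound, take $\theta=1$ and $\lambda_0=0$. In Proposition 12, every action then has a symmetric transition matrix. This gives $T_{\rm any}\gtrsim SN/\delta$.

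Next take the star with $k=\lfloor S/4\rfloor$, and add a second, independent secret: a uniformly random action $e$. In the room, action $e$ returns to $x$ with probability $Ar=\rho/m$, and the other actions never return. The remaining probability is spread uniformly over the room.

The actions are now locally symmetric. Between $x$ and a room state, match action $1$ with $e$, and elsewhere use the identity. The random walk matrix and the value estimates for bad policies are unchanged.

Compare this MDP with the one whose room is never left. The hardness argument does not use $r$, so by Lemma 11 every learner outputs a bad policy there with probability at least $2\delta$.

Take any length-$T$ history of that closed-room MDP, and let $t_e$ count its uses of action $e$ in the room. In the locally symmetric MDP, the probability of this history is multiplied by $(1-Ar)^{t_e}\ge1-Art_e$. The average of this factor over $e$ is at least $1-rT$. For $T\le1/(4r)$, a bad output therefore has probability at least $\frac34\cdot2\delta>\delta$. Hence
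$$T_{\rm any}\ge\frac1{4r}=\frac{Amn}{512\,\delta}\asymp\frac{S^2B}{\delta}.\qquad∎$$

## Appendix C. Other Success Criteria

### C.1 Near-Optimality at All States

This is the requirement that the covering argument of Liu and Brunskill meets. The upper bound below has the form of the mixing-time bounds in Section 2. The lower bound again holds for every exploration strategy.

**Proposition 14.** *In the range of Theorem 3 with $\lambda_0>0$, require the output to be $\epsilon$-optimal at every state. Then both exploration lengths are $(N+1/\lambda_0)/\phi_0$, up to a factor $O(\iota^3)$.*

*Proof.* For the upper bound, let every $G_v$ in Proposition 10 be the whole state space, so that $M_K=M$. Lemma 7 gives $d_v\le2\iota/(\lambda_0\phi_0)$, and the block argument of Section B.3 applies.

Proposition 12 gives the lower bound $N/\phi_0$. For the other term, use its family with $\rho=\lambda_0$ and start in the room. The membership and loss estimates used only $\lambda_0\le\rho\le1/(2H)$, so they still hold. If $T\le1/(2r)$, the learner stays in the room with probability at least $1/2$. Its output is then independent of $\omega$, and so is bad with probability at least $1/2$. The budget must therefore exceed $1/(2r)\ge1/(8\lambda_0\phi_0)$. ∎

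### C.2 Near-Optimality Where Exploitation Begins

An agent without resets starts exploiting wherever the walk has left it. The eigenvalue is unnecessary here too, and the dependence on $\delta$ is logarithmic.

**Proposition 15.** *Run the random walk forever on an MDP in $\mathcal M(\phi_0,0)$. With probability at least $1-\delta$, the policy $\hat\pi_{t,s_t}$ is $\epsilon$-optimal at the current state $s_t$ for all but $O(\iota^2(N+SB)/\phi_0)$ times $t$.*

*Proof.* Use the sets of Lemma 9. On the event of Proposition 10, each state $v$ accounts for fewer than $\phi(v)\ell_v$ exceptional times. The total is at most $\sum_v\phi(v)\ell_v\le\max_v\ell_v$, and (5) applies. ∎
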